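\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tmax}{\tau_{\text{max}}}
\newcommand{\tcorr}{\tau_{\text{corr}}}

\begin{document}

\title{Finding the time scales of activity-constrained symmetric linear networks\\ without a saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of fast neurons relaxes slowly when its connection matrix has eigenvalues close to the threshold of stability. Chen and Bialek studied stable, symmetric linear networks drawn from a Gaussian ensemble with a maximum entropy constraint on the mean-square activity. They found that the spectrum of an infinite network stays a finite distance from the threshold for every positive value of the Lagrange multiplier $\xi$, and that the time scales follow one of three scaling laws as $\xi\to0$ at fixed interaction strength. We give a short, rigorous proof of this result. The spectral density and both time scales are explicit functions of one parameter, the root of a monotone equation, and the only integral needed to find them is the Stieltjes transform of the semicircle. One integration by parts then shows that the eigenvalues of large networks, including the largest eigenvalue, follow this solution. The proof uses no singular integral inversion, scaling ansatz, potential theory or large deviation principle.
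\end{abstract}

\maketitle

\section{Introduction}

Animals hold information for seconds or minutes, using neurons that forget their inputs within a small fraction of a second. Feedback can bridge these scales. In a linear network, each eigenvalue of the connection matrix that lies just below the threshold of stability contributes a slow mode~\cite{seung}. The difficulty is to explain how eigenvalues come to lie there without crossing the threshold, if nothing adjusts the synapses one at a time.

One approach is to draw the connections at random, subject to a few global constraints. For symmetric Gaussian matrices conditioned to be stable, the spectrum is known from the work of Dean and Majumdar~\cite{dean}. Chen and Bialek~\cite{chen} added a constraint that a real circuit could monitor, the mean-square activity of its neurons. Their central result is the solution of this ensemble, which they call Model~3. A gap always separates the limiting spectrum from the threshold. As the Lagrange multiplier $\xi$ of the constraint tends to zero, the longest time scale stays bounded for weak interactions, grows as $\xi^{-2/5}$ at a critical interaction strength, and grows as $\xi^{-2/3}$ above it. More recent work has built on the same linear model by adding a dynamical gain~\cite{mcclain}.

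The derivation in Ref.~\cite{chen}, the only one that we know, has several stages. A saddle point approximation leads to a singular integral equation, which is inverted by Tricomi's formula~\cite{tricomi} on a support taken to be one interval. Three principal value integrals give the density, and two more integrals give the correlation time. The edges of the support obey a pair of coupled nonlinear equations, which are analyzed with a power law ansatz in each phase, and the existence of the gap has a scaling argument of its own. The usual way to justify such a calculation adds logarithmic potential theory~\cite{saff} and large deviation estimates~\cite{benarous,johansson,agz}. How much of this is needed?

In this manuscript we prove the result in two elementary steps. First, we write down a density and check by partial fractions that the forces on it balance. With a suitable parameter the edges are explicit, the gap is visibly positive, and the scaling laws are Taylor expansions. Second, we subtract this force balance from the corresponding exact identity for a finite network. The repulsion between distinct eigenvalues enters with a favorable sign and can be dropped, and what remains is a bound on the distance between the two spectra.

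Both steps draw on earlier ideas. A semicircle multiplied by inverse powers also appears in the free generalized inverse Gaussian law~\cite{feral}, for which Hasebe and Szpojankowski express the couplings in terms of the support, rather than the reverse~\cite{hasebe}. Integration by parts in the eigenvalue density is the source of the familiar loop equations~\cite{johansson}. The favorable sign reflects the convexity of the logarithmic interaction between ordered particles, which was exploited by Blower~\cite{blower} and by Ledoux and Popescu~\cite{ledoux}. Closest to our second step is the work of Guillin, Le~Bris and Monmarch\'e~\cite{guillin}, who couple two ordered systems of diffusing particles to obtain a rate of convergence in a quadratic potential. We use a static version of this comparison, with the limiting density in place of one of the systems. None of these results is assumed below.

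\section{Setup}

We use the model of Ref.~\cite{chen}. The activities of $N$ neurons obey
\begin{equation}
\dot x_i=-x_i+\sum_j M_{ij}x_j+\eta_i(t),\qquad
\langle\eta_i(t)\eta_j(t')\rangle=2\delta_{ij}\delta(t-t'),
\end{equation}
where $\bm M$ is real and symmetric. An eigenvalue $\lambda_i$ of $\bm M$ gives a mode with relaxation rate $k_i=1-\lambda_i$. We work with these rates, listed in increasing order, so that stability means $k_1>0$. Define
\begin{equation}
\mu_N=\frac1N\sum_i\frac1{k_i},\qquad
\nu_N=\frac1N\sum_i\frac1{k_i^2},\qquad
R_N(t)=\frac1{N\mu_N}\sum_i\frac{e^{-k_it}}{k_i}\quad(t\ge0).
\end{equation}
Here $\mu_N$ is the stationary mean-square activity and $R_N$ is the normalized correlation function. There are two time scales of interest.

\textit{1. Longest time scale.} The slowest mode decays in a time $1/k_1$.

\textit{2. Correlation time.} The area under the correlation function is $\int_0^\infty R_N(t)\,dt=\nu_N/\mu_N$.

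We write $g_0$, $l$, $\mu$, $\nu$ and $R(t)$ for the limits of $k_1$, $k_N-k_1$, $\mu_N$, $\nu_N$ and $R_N(t)$ as $N\to\infty$. The existence of these limits is part of what we prove. The limiting time scales are $\tmax=1/g_0$ and $\tcorr=\nu/\mu$.

The ensemble has two parameters, an interaction strength $c>0$ and a Lagrange multiplier $\xi>0$. It gives each stable matrix the weight
\begin{equation}
\exp\Big[-\frac{N}{2c^2}\Tr\bm M^2-N\xi\Tr(\bm 1-\bm M)^{-1}\Big].
\end{equation}
The restriction to stable matrices is implicit in Ref.~\cite{chen}; without it the weight cannot be normalized. In terms of the rates, the ensemble is the probability density
\begin{equation}\label{eq:P}
P(k_1,\dots,k_N)\propto\prod_{i<j}(k_j-k_i)\prod_i e^{-Nu(k_i)},\qquad
u(k)=\frac{(k-1)^2}{2c^2}+\frac{\xi}{k},
\end{equation}
on $0<k_1<\dots<k_N$. This is our starting point, and $\E$ denotes the average over $P$. Note that $u''\ge1/c^2$ on $(0,\infty)$.

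\section{Time scales for the ensemble with constrained activity}

Theorems~\ref{thm:density} and~\ref{thm:phases} together are the result of Chen and Bialek, with explicit constants. The proofs are in Appendices~\ref{app:density}--\ref{app:scaling}.

\subsection{The spectral density}

The solution is simplest if we trade $\xi$ for a parameter $p\in[0,1)$. Set
\begin{equation}\label{eq:mr}
m=\frac1{1-p},\qquad r=c\sqrt{\frac{2}{1+2p}},\qquad Q(p)=m^2-r^2 .
\end{equation}
The numbers $m$ and $r$ will be the center and the half-width of the spectrum of rates. As $p$ grows, the spectrum moves away from the threshold and becomes narrower.

\begin{theorem}\label{thm:density}
Fix $c>0$ and $\xi>0$. There is exactly one $p\in(0,1)$ such that $Q(p)>0$ and
\begin{equation}\label{eq:p}
c^2\xi=p\,s^3,\qquad\text{where } s=\sqrt{Q(p)} .
\end{equation}
The edges $a=m-r$ and $b=m+r$ are positive, and
\begin{equation}\label{eq:rho}
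\rho(k)=\frac{\sqrt{(k-a)(b-k)}}{\pi c^2}\left(1+\frac{pm}{k}+\frac{ps^2}{k^2}\right),\qquad a\le k\le b,
\end{equation}
is a probability density. In the ensemble~(\ref{eq:P}), as $N\to\infty$,
\[
k_1\to a,\qquad k_N\to b,\qquad \frac1N\sum_i f(k_i)\to\int_a^b f(k)\rho(k)\,dk
\]
in probability, for every continuous function $f$ on $(0,\infty)$. The gap is therefore positive, and
\begin{equation}\label{eq:obs}
g_0=m-r=\frac{s^2}{m+r},\qquad l=2r,\qquad
c^2\mu=\frac{3pm^2}{2s}+1-\Big(1+\frac p2\Big)s,\qquad
c^2\nu=\frac{pm^3}{s^3}+\frac1s-1 .
\end{equation}
\end{theorem}

Equation~(\ref{eq:rho}) is a factored form of the density given in Ref.~\cite{chen}; see Appendix~\ref{app:compare}. Its shape is easy to motivate. The repulsion generated by a semicircle is linear in $k$ on its support, and dividing the semicircle by $k$ or $k^2$ produces forces that contain $1/k$ and $1/k^2$. The coefficients are chosen so that the $1/k$ terms cancel and the rest equals $u'(k)$.

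\subsection{Scaling in the three phases}

By Eq.~(\ref{eq:p}), the product $ps^3$ vanishes as $\xi\to0$. This can happen in three ways: $p$ alone tends to zero, both factors do, or $s$ alone does. The sign of $Q(0)=1-2c^2$ decides which, and these are the three phases.

\begin{theorem}\label{thm:phases}
Fix $c>0$, take $N\to\infty$, and then let $\xi\to0$. The following expansions hold, with error constants that may depend on $c$.

(i) Subcritical phase, $c<1/\sqrt2$. With $s_0=\sqrt{1-2c^2}$,
\begin{align*}
g_0&=1-\sqrt2c+\frac{(1+\sqrt2c)c^2}{s_0^3}\,\xi+O(\xi^2), &
l&=2\sqrt2c-\frac{2\sqrt2c^3}{s_0^3}\,\xi+O(\xi^2),\\
\mu&=\frac{1-s_0}{c^2}-\frac{c^2}{s_0^4}\,\xi+O(\xi^2), &
\tcorr&=\frac1{s_0}+O(\xi).
\end{align*}

(ii) Critical phase, $c=1/\sqrt2$. With $\varepsilon=(2\xi)^{1/5}$,
\begin{align*}
g_0&=\tfrac12\varepsilon^2+O(\varepsilon^4), &
l&=2-\tfrac12\varepsilon^2+O(\varepsilon^4),\\
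\mu&=2-\tfrac54\varepsilon+O(\varepsilon^3), &
\tcorr&=\frac5{4\varepsilon}+O(1).
\end{align*}

(iii) Supercritical phase, $c>1/\sqrt2$. With $l_0=\frac23\big(1+\sqrt{1+6c^2}\big)$, $p_0=1-2/l_0$ and $A=(c^2/p_0)^{2/3}/l_0$,
\begin{align*}
g_0&=A\xi^{2/3}+O(\xi^{4/3}), &
l&=l_0-\frac{2A}{\sqrt{1+6c^2}}\,\xi^{2/3}+O(\xi^{4/3}),\\
\mu&=\frac{3}{8A^2}\,\xi^{-1/3}+\frac1{c^2}+O(\xi^{1/3}), &
\frac{\tcorr}{\tmax}&=\frac13-\frac{8A^2}{9c^2}\,\xi^{1/3}+O(\xi^{2/3}).
\end{align*}
Moreover $A\ge1$, with equality exactly at $c=2$.
\end{theorem}

At the critical point, then, $\tmax$ grows as $\xi^{-2/5}$ and $\tcorr$ as $\xi^{-1/5}$, while the activity stays bounded. Above it, $\tmax\simeq3\tcorr$ grows as $\xi^{-2/3}$, in proportion to $\mu^2$.

Chen and Bialek also saw numerically that these two phases have correlation functions of different shapes. Equation~(\ref{eq:rho}) makes this precise (Appendix~\ref{app:corr}). For fixed $t\ge0$ and $\theta\ge0$,
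\begin{align}
\lim_{\xi\to0}R(t)&=\frac1\pi\int_0^2\sqrt{\frac{2-k}{k}}\;e^{-kt}\,dk && (c=1/\sqrt2),\label{eq:Rcrit}\\
\lim_{\xi\to0}R(\theta\tmax)&=\frac4{3\pi}\int_1^\infty\frac{(x+2)\sqrt{x-1}}{x^3}\;e^{-\theta x}\,dx && (c>1/\sqrt2).\label{eq:Rsuper}
\end{align}
The first limit has the power law tail $\sqrt{2/(\pi t)}$. The second is at most $e^{-\theta}$ and does not depend on $c$, so throughout the supercritical phase the correlations decay on the single scale $\tmax$.

\subsection{Finite networks}

The convergence in Theorem~\ref{thm:density} comes from an inequality that holds at every size. Cut $[a,b]$, from left to right, into disjoint intervals $I_1,\dots,I_N$, each of mass $1/N$ under $\rho$. We call these intervals cells.

\begin{lemma}\label{lem:cells}
For all $c>0$, $\xi>0$ and $N\ge1$,
\begin{equation}\label{eq:cells}
\E\sum_{i=1}^N\operatorname{dist}(k_i,I_i)^4\le\frac{27c^4}{4N}.
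\end{equation}
\end{lemma}

The whole sum tends to zero, so with high probability all the rates are close to their cells at once. In Ref.~\cite{chen} the limiting gap is defined by the edge of the density, with a warning that the largest eigenvalue might behave differently. The lemma shows that at fixed $\xi>0$ the two agree in the limit.

\section{Discussion}

Two properties make this ensemble simple. The force $u'$ is a combination of $k$, $1$ and $k^{-2}$, so the density can be assembled from a semicircle by partial fractions. The potential $u$ is uniformly convex, so a density that balances the forces must be the limit of the finite networks. The second property is what allows us to guess and check. We never need to show separately that a saddle point exists, that it is unique, that its support is an interval, or that it dominates the ensemble.

The proof concerns the static, symmetric ensemble, with $N\to\infty$ taken before $\xi\to0$. The bound~(\ref{eq:cells}) is too weak to give the finite size exponents that were measured numerically in Ref.~\cite{chen}, and we have not treated the learning rules or the variants of the ensemble explored there. Asymmetric connections in particular would need another idea, since our comparison depends on putting the eigenvalues in order.

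\appendix

\section{Spectral density from the semicircle}
\label{app:density}

Here we prove the deterministic statements in Theorem~\ref{thm:density}, and check that the forces on $\rho$ balance.

\textbf{The parameter and the gap.} From Eq.~(\ref{eq:mr}),
\begin{equation}\label{eq:deriv}
\frac{dm}{dp}=m^2,\qquad \frac{dr}{dp}=-\frac{r}{1+2p}.
\end{equation}
Hence $Q'>0$, and $Q$ increases from $1-2c^2$ to $\infty$. Let $p_0$ be the smallest $p\ge0$ with $Q(p)\ge0$. On $[p_0,1)$ the function $pQ(p)^{3/2}$ increases continuously and strictly from $0$ to $\infty$. So Eq.~(\ref{eq:p}) has exactly one solution, and $p\downarrow p_0$ as $\xi\downarrow0$. Since $ab=s^2>0$ and $b>0$, we have $a=s^2/(m+r)>0$.

\textbf{Moments.} Let $w(k)=\sqrt{(k-a)(b-k)}/\pi$. We use the standard Stieltjes transform of the semicircle (see, e.g., Ref.~\cite{agz}, Chapter~2),
\begin{equation}\label{eq:F}
F(z)=\int_a^b\frac{w(k)\,dk}{z-k}=z-m-\sqrt{(z-a)(z-b)},\qquad z\in\mathbb C\setminus[a,b],
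\end{equation}
where the root behaves as $z$ at infinity. Put $J_n=\int_a^b w(k)k^{-n}dk$. The area of a half disk gives $J_0=r^2/2$. Near $z=0$, Eq.~(\ref{eq:F}) reads
\[
-\sum_{n\ge0}J_{n+1}z^n=z-m+\sqrt{s^2-2mz+z^2},
\]
with the root equal to $s$ at $z=0$. Comparing Taylor coefficients,
\[
J_1=m-s,\qquad J_2=\frac{m-s}{s},\qquad J_3=\frac{r^2}{2s^3},\qquad J_4=\frac{mr^2}{2s^5}.
\]
Now $c^2\int k^{-n}\rho\,dk=J_n+pmJ_{n+1}+ps^2J_{n+2}$. Using $r^2=m^2-s^2$ and $m(1-p)=1$, we find
\begin{align}
c^2\int\rho\,dk&=\frac{r^2}{2}+p(m+s)(m-s)=c^2,\nonumber\\
c^2\int\frac{\rho}{k}\,dk&=m-s+\frac{pm(m-s)}{s}+\frac{pr^2}{2s}=\frac{3pm^2}{2s}+1-\Big(1+\frac p2\Big)s,\label{eq:moments}\\
c^2\int\frac{\rho}{k^2}\,dk&=\frac{m-s}{s}+\frac{pmr^2}{s^3}=\frac{pm^3}{s^3}+\frac1s-1.\nonumber
\end{align}
In particular $\rho$, which is positive on $(a,b)$, is a probability density.

\textbf{Force balance.} Let $G(z)=\int\rho(k)\,dk/(z-k)$. The identity $\frac1{k(z-k)}=\frac1z\big(\frac1{z-k}+\frac1k\big)$, used once for the $1/k$ term of $\rho$ and twice for the $1/k^2$ term, gives
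\[
c^2G(z)=F(z)+pm\,\frac{F(z)+J_1}{z}+ps^2\,\frac{F(z)+J_1+zJ_2}{z^2}.
\]
By Eq.~(\ref{eq:F}), $F$ extends continuously from the upper half plane to the points $y\in[a,b]$, where its real part is $y-m$. So as $\delta\downarrow0$, uniformly on $[a,b]$,
\[
c^2\operatorname{Re}G(y+i\delta)\to y-m+pm\Big(1-\frac sy\Big)+ps^2\Big(\frac{m}{sy}-\frac{s}{y^2}\Big)
=y-1-\frac{c^2\xi}{y^2}=c^2u'(y).
\]

We need this in an integrated form. Write $d\rho=\rho(y)\,dy$, $d\rho'=\rho(y')\,dy'$, and $\Delta h=h(y)-h(y')$ for any function $h$. If $\phi$ is bounded and nondecreasing on $[a,b]$, symmetrizing in $y$ and $y'$ gives
\[
\int\phi(y)\operatorname{Re}G(y+i\delta)\,d\rho=\frac12\iint\frac{\Delta\phi\,\Delta y}{(\Delta y)^2+\delta^2}\,d\rho\,d\rho'.
\]
Let $\delta\downarrow0$, using uniform convergence on the left and monotone convergence on the right. The result is
\begin{equation}\label{eq:balance}
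\int u'(y)\,\phi\,d\rho=\frac12\iint\frac{\Delta\phi}{\Delta y}\,d\rho\,d\rho'.
\end{equation}
By linearity this holds, with an absolutely convergent double integral, for every $\phi$ of bounded variation.

\section{Comparison of a finite network with the limiting density}
\label{app:limit}

\textbf{Proof of Lemma~\ref{lem:cells}.} Represent the rates by the nondecreasing step function $K(y)=k_i$ for $y\in I_i$, and let
\[
D(y)=K(y)-y,\qquad \phi=D^n,\qquad n\in\{1,3\}.
\]

We first find the analog of Eq.~(\ref{eq:balance}) at finite $N$. Let $f_i(k)=\int_{I_i}(k-y)^n\,d\rho$, a polynomial in $k$. As a function of $k_i$, the product $f_i(k_i)P$ vanishes when $k_i$ meets a neighboring rate, $0$ or $\infty$. Its derivative in $k_i$ therefore integrates to zero:
\[
N\,\E\big[u'(k_i)f_i(k_i)\big]=\E f_i'(k_i)+\sum_{j\ne i}\E\frac{f_i(k_i)}{k_i-k_j}.
\]
Every term is integrable, because $P$ contains the factor $|k_i-k_j|$ and $e^{-Nu}$ vanishes faster than any power at $0$ and at $\infty$. Sum over $i$ and divide by $N$. In the last term, write $1/N=\int_{I_j}d\rho'$ and symmetrize. This gives
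\begin{equation}\label{eq:finite}
\E\int u'(K)\,\phi\,d\rho=\frac nN\,\E\int D^{n-1}d\rho+\frac12\,\E\iint_{\text{different cells}}\frac{\Delta\phi}{\Delta K}\,d\rho\,d\rho'.
\end{equation}

For each realization $\phi$ is piecewise polynomial, so Eq.~(\ref{eq:balance}) applies to it. Subtracting the average of that equation from Eq.~(\ref{eq:finite}),
\begin{equation}\label{eq:diff}
\E\int\big[u'(K)-u'(y)\big]D^n\,d\rho=\frac nN\,\E\int D^{n-1}d\rho+\frac12\,\E\iint T\,d\rho\,d\rho',
\end{equation}
where $T(y,y')$ is as follows. If $y$ and $y'$ lie in different cells,
\[
T=\frac{\Delta\phi}{\Delta K}-\frac{\Delta\phi}{\Delta y}=-\frac{\Delta\phi\,\Delta D}{\Delta K\,\Delta y}\le0,
\]
since $\phi$ is an increasing function of $D$, and $\Delta K$ has the sign of $\Delta y$. If $y\ne y'$ lie in the same cell, then $\Delta D=-\Delta y$, and
\[
T=-\frac{\Delta\phi}{\Delta y}=\frac{D(y)^n-D(y')^n}{D(y)-D(y')}\le\frac n2\big[D(y)^{n-1}+D(y')^{n-1}\big].
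\]
This is an equality for $n=1$, and for $n=3$ it is $\alpha^2+\alpha\beta+\beta^2\le\frac32(\alpha^2+\beta^2)$. Each cell has mass $1/N$, so $\iint T\,d\rho\,d\rho'\le(n/N)\int D^{n-1}d\rho$.

On the left of Eq.~(\ref{eq:diff}) the integrand is at least $D^{n+1}/c^2$, because $u''\ge1/c^2$ and $n$ is odd. Hence
\begin{equation}
\E\int D^{n+1}d\rho\le\frac{3nc^2}{2N}\,\E\int D^{n-1}d\rho .
\end{equation}
Taking $n=1$ and then $n=3$ gives $\E\int D^4d\rho\le27c^4/(4N^2)$. Finally $|D|\ge\operatorname{dist}(k_i,I_i)$ on $I_i$, so $\sum_i\operatorname{dist}(k_i,I_i)^4\le N\int D^4d\rho$. This proves the lemma. \hfill$\square$

\textbf{End of the proof of Theorem~\ref{thm:density}.} Since $\rho>0$ on $(a,b)$, its quantile function is uniformly continuous, and the length of the longest cell tends to zero. Together with the lemma, this gives
\[
\sup_y|D(y)|\le\max_i\operatorname{dist}(k_i,I_i)+\max_i|I_i|\to0\quad\text{in probability}.
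\]
Taking $y=a$ and $y=b$ shows that $k_1\to a$ and $k_N\to b$. A continuous $f$ is uniformly continuous on $[a/2,2b]$, so
\[
\frac1N\sum_if(k_i)=\int f\big(y+D(y)\big)\,d\rho\to\int f\,d\rho\quad\text{in probability}.
\]
The choices $f=1/k$ and $f=1/k^2$, with Eq.~(\ref{eq:moments}), complete Eq.~(\ref{eq:obs}). \hfill$\square$

\section{Derivation of the scaling laws}
\label{app:scaling}

To prove Theorem~\ref{thm:phases} we expand Eq.~(\ref{eq:obs}) as $p\downarrow p_0$.

\textbf{Case 1: $c<1/\sqrt2$.} Here $p_0=0$ and $s=s_0+O(p)$, so Eq.~(\ref{eq:p}) gives $p=c^2\xi/s_0^3+O(\xi^2)$. Up to errors $O(p^2)$,
\[
m=1+p,\qquad r=\sqrt2c\,(1-p),\qquad s=s_0+\frac{1+2c^2}{s_0}\,p,\qquad c^2\mu=1-s_0-\frac{c^2}{s_0}\,p .
\]
Also $c^2\nu=(1-s_0)/s_0+O(p)$. These give (i).

\textbf{Case 2: $c=1/\sqrt2$.} Here $p_0=0$ and $s^2=4p+O(p^2)$, so $p=s^2/4+O(s^4)$. Equation~(\ref{eq:p}) becomes $2\xi=s^5[1+O(s^2)]$, that is, $s=\varepsilon+O(\varepsilon^3)$. Since $m=1+O(s^2)$ and $r=1-s^2/4+O(s^4)$,
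\[
g_0=\frac{s^2}{2}+O(s^4),\qquad \frac\mu2=\frac{3s}{8}+1-s+O(s^3),\qquad \frac\nu2=\frac1{4s}+\frac1s+O(1).
\]
These give (ii).

\textbf{Case 3: $c>1/\sqrt2$.} Here $p_0>0$ and $Q(p_0)=0$, so $m$ and $r$ take a common value $m_0$ at $p_0$. By Eq.~(\ref{eq:mr}),
\begin{equation}\label{eq:m0}
2c^2=(1+2p_0)m_0^2=3m_0^2-2m_0 .
\end{equation}
Thus $m_0=l_0/2$ and $p_0=1-2/l_0$, as in the statement. Since $Q'(p_0)>0$, we have $p-p_0=O(s^2)$, and Eq.~(\ref{eq:p}) gives
\[
s^2=(c^2\xi/p_0)^{2/3}\,[1+O(\xi^{2/3})],\qquad m=m_0+O(\xi^{2/3}),\qquad r=m_0+O(\xi^{2/3}).
\]
The expansion of $g_0=s^2/(m+r)$ follows. By Eq.~(\ref{eq:deriv}), the derivatives of $l=2r$ and $g_0=m-r$ at $p_0$ have the ratio $-2/(3m_0-1)=-2/\sqrt{1+6c^2}$, which gives the expansion of $l$.

Next, substitute $p=c^2\xi/s^3$ and $s^2=g_0b$ in the leading terms of $\mu$ and $\nu$:
\[
\mu=\frac{3\xi}{2g_0^2}\Big(\frac mb\Big)^2+\frac1{c^2}+O(\xi^{1/3}),\qquad
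g_0\nu=\frac{\xi}{g_0^2}\Big(\frac mb\Big)^3+O(\xi^{1/3}).
\]
As $m/b=\frac12+O(\xi^{2/3})$, we obtain the stated $\mu$, and $g_0\nu=\xi^{-1/3}/(8A^2)+O(\xi^{1/3})$. Dividing gives the expansion of $\tcorr/\tmax=g_0\nu/\mu$.

Finally, by Eq.~(\ref{eq:m0}),
\[
A^3=\frac{(1+2p_0)^2}{32p_0^2(1-p_0)}=1+\frac{(2p_0-1)^2(8p_0+1)}{32p_0^2(1-p_0)} .
\]
So $A\ge1$, with equality exactly when $p_0=1/2$, that is, when $c=2$. \hfill$\square$

\section{Limits of the correlation function}
\label{app:corr}

By Theorem~\ref{thm:density}, $R(t)=\mu^{-1}\int_a^b k^{-1}e^{-kt}\rho(k)\,dk$.

Let $c=1/\sqrt2$. On $[a,b]$ the last factor in Eq.~(\ref{eq:rho}) is at most $1+p(m+b)/a$, which stays bounded because $p/a\to1/2$. So $\rho(k)/k$ is bounded by a constant times $k^{-1/2}$, on a bounded interval. Also $\mu\to2$, $b\to2$, and $\rho(k)\to(2/\pi)\sqrt{k(2-k)}$ for $0<k<2$. Dominated convergence gives Eq.~(\ref{eq:Rcrit}), and the substitution $k=v/t$ gives its tail.

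Let $c>1/\sqrt2$, and put $k=ax$. Then $R(\theta\tmax)=\int h(x)e^{-\theta x}dx\big/\!\int h(x)\,dx$, where
\[
h(x)=\frac{\sqrt{(x-1)(b-ax)}}{x}\left(a+\frac{pm}{x}+\frac{pb}{x^2}\right),\qquad 1\le x\le b/a .
\]
Since $a\le b/x$, we have $h(x)=O(x^{-3/2})$ uniformly for small $\xi$. Pointwise, $h(x)$ tends to $\sqrt{2m_0}\,p_0m_0$ times $(x+2)\sqrt{x-1}/x^3$, and the integral of this last function over $(1,\infty)$ is $\pi/2+2\cdot\pi/8=3\pi/4$. Dominated convergence gives Eq.~(\ref{eq:Rsuper}).

\section{Agreement with the earlier formulas}
\label{app:compare}

This appendix is not needed for the proofs. With $\lambda=1-k$, $g_0=a$ and $l=2r$, the density of Ref.~\cite{chen} is $B/\big[\pi\sqrt{(k-a)(b-k)}\big]$, where
\[
c^2B=c^2+\frac{r^2}{2}+(1-k)(k-m)+\frac{c^2\xi\,(mk-s^2)}{sk^2}.
\]
By Eqs.~(\ref{eq:mr}) and~(\ref{eq:p}), this equals
\[
-k^2+(m+1)k+2pm^2-(1+p)s^2+\frac{pms^2}{k}-\frac{ps^4}{k^2}
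=(k-a)(b-k)\left(1+\frac{pm}{k}+\frac{ps^2}{k^2}\right),
\]
in agreement with Eq.~(\ref{eq:rho}). The edge conditions of Ref.~\cite{chen} are
\[
(2g_0+l)(8c^2-3l^2)+4l^2=0,\qquad 8-\frac{l^2}{c^2}-\frac{2\xi l^2}{[g_0(g_0+l)]^{3/2}}=0 .
\]
With $p=c^2\xi/s^3$, the second says that $(1+2p)r^2=2c^2$, and the first then says that $m(1-p)=1$. This is Eq.~(\ref{eq:mr}). The scaling $g_0\propto\xi^{1/3}$, which also appears in Ref.~\cite{chen}, holds as $\xi\to\infty$. In that limit $p\to1$, $r$ stays bounded and $s-2r\le g_0\le s$, so $g_0/(c^2\xi)^{1/3}\to1$.

The exponents and the explicit prefactors of Ref.~\cite{chen} agree with Theorem~\ref{thm:phases}. Three supercritical remainders, for $\nu$, $\tcorr$ and $\tcorr/\tmax$, are written there as $O(\xi)$ and need to be enlarged. For $\nu$, Eq.~(\ref{eq:obs}) reads $c^2\nu=p^2m^3/(c^2\xi)+1/s-1$. Since $p^2m^3$ increases with $p$, there is a positive correction of order $\xi^{-1/3}$. For $\tcorr$, Theorem~\ref{thm:phases}(iii) gives a negative correction of the same order. For the ratio, the exact formula is
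\[
\frac{\tcorr}{\tmax}=\frac13\Big(1+\frac{s^2}{b^2}\Big)\,
\frac{1+(s^2-s^3)/(pm^3)}{1+[2s-(2+p)s^2]/(3pm^2)} .
\]
Every contribution at order $s^2$ is positive, so the remainder $O(\xi^{2/3})$ in Theorem~\ref{thm:phases}(iii) cannot be improved.

\end{document}
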